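\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Mean-Field Approximation on Sparse Hypergraphs:\\ Tight Bounds, Codes, and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
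\maketitle

\begin{abstract}
Jain, Koehler and Mossel showed that the mean-field approximation is accurate on $r$-uniform hypergraphs with many more than $n^{r-1}$ edges. We ask how accurate it is on sparser hypergraphs, where each spin has bounded total interaction and each pair of spins has total interaction $O(1/d)$. We determine the worst-case KL error up to constant factors for the first two higher orders: it is $\Theta(\frac nd\log d)$ for $r=3$ and $\Theta(\frac nd\log^2 d)$ for $r=4$. On Steiner systems this gives errors $O(\log n)$ and $O(\log^2 n)$, where earlier methods give powers of $n$. For every $r\ge4$ we prove the upper bound $O(nd^{-2/(r-2)}\log^2 d)$. The extremal examples come from locally correctable codes.

The proof also gives algorithms for optimizing the variational free energy, for sampling, and for estimating the partition function, in time exponential in the error bound. In particular, three-spin models on Steiner triple systems have an FPRAS at every fixed temperature, for arbitrary signs and external fields.
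\end{abstract}

\section{Introduction}
A binary \emph{Markov random field of order $r$} is a probability distribution on $\{\pm1\}^n$ of the form
\[ P[X=x]=\frac1Z\exp(J(x)),\qquad J(x)=\sum_{|S|\le r}J_Sx^S,\qquad x^S=\prod_{i\in S}x_i. \]
The case $r=2$ is the Ising model, and the coefficients $J_{\{i\}}$ are the \emph{external fields}. By the Gibbs variational principle, the \emph{free energy} $\F=\log Z$ is the maximum of $\E_\mu J+H(\mu)$ over all distributions $\mu$ on the cube. The \emph{mean-field approximation} keeps only the product distributions, and yields the \emph{variational free energy}
\[ \F^*=\max_{y\in[-1,1]^n}\F(y),\qquad \F(y)=J(y)+\sum_iH\Big(\frac{1+y_i}2\Big). \]
The error $\F-\F^*$ is the minimum of $\KL(\nu\|P)$ over product distributions $\nu$.

Jain, Koehler and Mossel \cite{JKM} bounded this error in terms of the Frobenius norm of $J$. On an $r$-uniform hypergraph with equal edge weights of total size $O(n)$, their bound is $o(n)$ once there are $\omega(n^{r-1}\log n)$ edges. For graphs this agrees with the physical intuition that mean-field theory works when each spin has many weak neighbors. For $r\ge3$ it asks for much more. For instance, it says nothing about any \emph{linear} hypergraph, that is, one in which two edges share at most one vertex. The densest linear hypergraphs are the \emph{Steiner systems}, in which every pair of vertices lies in exactly one edge. There, every pair of spins interacts with strength of order $1/n$, just as in the Curie--Weiss model. This suggests the following question.

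\begin{quote}
\emph{How accurate is the mean-field approximation to a higher-order model, if we know only that every pair of spins interacts weakly?}
\end{quote}

\subsection{Structural results}
\begin{defn}
The \emph{shadow} of $J$ is the symmetric matrix $A$ with zero diagonal and
\[ A_{ij}=\sum_{S\supseteq\{i,j\}}|J_S|\qquad(i\ne j). \]
For $\beta\ge1$ and $2\le d\le n$, we say that $J$ is \emph{$(\beta,d)$-spread} if $\sum_jA_{ij}\le\beta$ and $A_{ij}\le\beta/d$ for all $i,j$.
\end{defn}

One should think of $\beta$ as the inverse temperature and of $d$ as the degree. The signs of the interactions and the external fields are unrestricted. Throughout the paper,
\[ \Delta=\begin{cases} nd^{-1}\log d&\text{if } r\le3,\\ nd^{-2/(r-2)}\log^2d&\text{if } r\ge4,\end{cases} \]
and $C,c$ denote positive constants that depend only on $r$ and $\beta$. They may change from line to line, and we do not try to optimize them.

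\begin{theorem}\label{thm:main}
Every $(\beta,d)$-spread Markov random field of order $r$ satisfies
\[ \F-\F^*\le C\Delta. \]
\end{theorem}

For orders three and four this is tight, including the power of the logarithm.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,d_0>0$ such that for $r\in\{3,4\}$ and all $d_0\le d\le n$, some $(512,d)$-spread Markov random field of order $r$ on $n$ spins satisfies
\[ \F-\F^*\ge c_0\,\frac nd\log^{r-2}d. \]
\end{theorem}

We do not know whether Theorem~\ref{thm:main} is tight for $r\ge5$. As explained in Section~\ref{sec:previous}, this is tied to open problems on locally correctable codes.

If only an $o(n)$ error is needed, the uniform bound on $A_{ij}$ can be replaced by an average one. This extends to higher orders the criterion of Basak and Mukherjee \cite{BM} for Ising models with bounded row sums.

\begin{corollary}\label{cor:frob}
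For a sequence of models of bounded order whose shadows have bounded row sums and satisfy $\|A\|_F^2=o(n)$, we have $\F-\F^*=o(n)$.
\end{corollary}

\subsection{Examples}
\begin{example}[Linear hypergraphs]\label{ex:linear}
Fix $\lambda>0$, and put weights $\pm\lambda/d$ on the edges of a $d$-regular linear $r$-uniform hypergraph. This model is $(O(1),d)$-spread. The error per spin therefore tends to zero whenever $d\to\infty$, so $\omega(n)$ edges suffice. On Steiner systems the total error is $O(\log n)$ for $r=3$, $O(\log^2n)$ for $r=4$, and $O(n^{1/3}\log^2n)$ for $r=5$.
\end{example}

\begin{example}[Arithmetic progressions]
Let $n>r$ be prime, and let
\[ J(x)=\frac\lambda n\sum_{a\in\mathbb Z_n}\sum_{b\ne0}\prod_{j=0}^{r-1}\frac{1+x_{a+jb}}2+h\sum_ax_a. \]
This weights a subset of $\mathbb Z_n$ by its number of $r$-term progressions. Each pair lies in at most $r^2$ progressions, so $J$ is $(O(1),n)$-spread. The error is $O(\log n)$ for three-term progressions and $O(\log^2n)$ for four-term progressions.
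\end{example}

\begin{example}[Large degrees are not enough]
Split half of the spins into disjoint pairs. Give weight $1/n$ to every triple formed by one of these pairs and a spin of the other half. Every degree is now linear in $n$. However, a large external field on the second half turns the model into $n/4$ independent edges of weight $1/2$, and then $\F-\F^*=\Omega(n)$. So some condition on pairs is needed.
\end{example}

\subsection{Algorithmic results}
The proof of Theorem~\ref{thm:main} searches for all solutions of the mean-field equations, and the search can be implemented. Running times below omit a factor polynomial in the bit length of $J$.

\begin{theorem}\label{thm:opt}
Given a $(\beta,d)$-spread model of order $r$ and $\eps,\delta\in(0,1/2]$, a randomized algorithm runs in time $e^{C\Delta}\eps^{-Cn/d}\log(1/\delta)$ and, with probability at least $1-\delta$, returns $y$ with $\F(y)\ge\F^*-\eps n$.
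\end{theorem}

Taking $\eps=1/d$, we find in time $e^{C\Delta}$ a product distribution $\nu$ with $\KL(\nu\|P)\le C\Delta$. Together, the two theorems give access to the exact model.

\begin{theorem}\label{thm:count}
For a $(\beta,d)$-spread model of order $r$, in time $e^{C\Delta}\,\mathrm{poly}(1/\eps)$ one can sample from $P$ within total variation distance $\eps$, and estimate $Z$ within a factor $1\pm\eps$ with probability at least $0.99$.
\end{theorem}

For $d=\Omega(n)$, the running time is polynomial when $r=3$ and quasi-polynomial when $r=4$.

\subsection{Comparison with previous work}\label{sec:previous}
Jain, Koehler and Risteski \cite{JKR} removed the logarithm from the bound of \cite{JKM}, obtaining $O(n^{r/3}\|J\|_F^{2/3})$ for $r$-uniform interactions. In Example~\ref{ex:linear} we have $\|J\|_F^2=\Theta(n/d)$, so for $r\ge3$ this bound is $\Omega(n)$.

A second line of work, begun by Chatterjee and Dembo \cite{CD} and continued in \cite{Eld18,Aus,Aug}, controls the error by the size of the set of gradients of $J$. Augeri \cite{Aug} bounds it by a constant times the Rademacher width of this set. Combined with the width estimate of Bri\"et and Gopi \cite{BG}, this gives $O(\sqrt{n\log n})$ on equally weighted Steiner systems with $r=3$, and $O(n^{3/4}\sqrt{\log n})$ with $r=4$ or $5$. These are the best earlier bounds that we know. The width in these examples is $\Omega(\sqrt n)$, so better width estimates alone cannot give Theorem~\ref{thm:main}. Eldan \cite{Eld20} obtained logarithmic errors for some models, such as the Curie--Weiss model, but with quadratic interactions.

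The solutions of the parity checks given by a Steiner system form an $(r-1)$-query locally correctable code. Proposition~\ref{prop:code} shows that the dimension of this code is, up to constants, a lower bound on the mean-field error. Thus Theorem~\ref{thm:main} contains the bound $O(n^{1-2/(r-2)}\log^2n)$ on the dimension for $r\ge4$. For $r=4$, this is the theorem of Kothari and Manohar \cite{KM2} on design codes, with a worse constant. For even $r\ge6$, the exponent is the one proved for binary linear codes by Alrabiah and Guruswami \cite{AG}; see Lin \cite{Lin} for an even number of queries. A better exponent in Theorem~\ref{thm:main} would therefore improve these bounds for design codes. The coding results do not bound the mean-field error, since at a fixed temperature a constant fraction of the checks is violated.

On the algorithmic side, the results of \cite{Ris,JKM,JKR} give additive approximations to $\F$ and do not cover linear hypergraphs with $r\ge3$. For Ising models with few large eigenvalues, algorithms in the spirit of Theorem~\ref{thm:count} were given by Koehler, Lee and Risteski \cite{KLR}.

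\subsection{Outline of the techniques}
We first bound $\F-\F^*$ by the information that a noisy observation of $\nabla J(X)$ carries about $X$. This step is close in spirit to \cite{Aus,Eld20,EM}. The conditional means of the spins approximately solve the mean-field equations, as in \cite{Cha,EG}. It is therefore enough to cover the approximate solutions by $e^{C\Delta}$ balls of radius about $\sqrt{n/d}$.

We do this one scale at a time. The main step shows that, on a ball of radius $\rho$, the gradient stays within $\rho/16$ of a convex set of small Gaussian width. Projecting a random vector onto this set halves the distance to any given solution, with a probability that is not too small. The cost of the nonlinear part of the gradient decreases geometrically with $\rho$, so no logarithm is lost in summing over scales.

To construct the convex set, we write polynomials as quadratic forms on tensor powers, following Kerenidis and de Wolf \cite{KdW} and \cite{BG}. This suffices for $r=3$. For $r=4$ the cubic part of the gradient is $M(v)v$, where the matrix $M(v)$ has small Frobenius norm. Its representation on tensor powers has noise of bounded operator norm but large Frobenius norm. We remove this noise with a noncommutative Bernstein polynomial (Lemma~\ref{lem:filter}), at the price of one logarithmic factor. The use of long products is inspired by the chain derivations of \cite{KM1,KM2} and the product formula of \cite{LMR}. For odd $r\ge5$ we also use a squaring step, analogous to the Cauchy--Schwarz trick in \cite{AGKM}.

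\section{Preliminaries}
Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $g$ for a standard Gaussian vector in $\R^n$. Let
\[ \Phi(y)=\tanh(\nabla J(y)), \]
with $\tanh$ applied coordinatewise. Every maximizer of $\F(y)$ solves the \emph{mean-field equations} $y=\Phi(y)$. On $[-1,1]^n$ we have $|\partial_i\partial_jJ|\le A_{ij}$, so a $(\beta,d)$-spread model satisfies
\begin{equation}\label{eq:hess}
\|\nabla^2J\|\le\beta,\qquad \|\nabla^2J\|_F^2\le\|A\|_F^2\le\beta^2n/d.
\end{equation}
Note also that $\log n\le C(n/d)\log d\le C\Delta$.

The next statement follows from the identity $I(U;U+g)=\frac12\int_0^1\mathrm{mmse}(t)\,dt$ of \cite{GSV}. Here $\mathrm{mmse}(t)$ is the least mean square error in estimating $U$ from $\sqrt t\,U+g$, which is nonincreasing in $t$.

\begin{theorem}[\cite{GSV}]\label{thm:channel}
Let $X$ take finitely many values, let $U\in\R^n$ be a function of $X$, and let $W=U+g$ with $g$ independent of $X$. Then for every $u\in\R^n$,
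\[ \E|U-\E[U\mid W]|^2\le 2I(X;W)\le\E|U-u|^2. \]
\end{theorem}

\begin{theorem}[{\cite[Lemma 3.4]{Tro}}]\label{thm:tropp}
Independent random symmetric matrices $Y_i$ satisfy $\E\tr\exp(\sum_iY_i)\le\tr\exp(\sum_i\log\E e^{Y_i})$.
\end{theorem}

The \emph{Gaussian width} of a compact set $\cC\subset\R^n$ is $w(\cC)=\E\max_{z\in\cC}\ip gz$. It is additive under Minkowski sums. We need two estimates of a standard kind.

\begin{lemma}\label{lem:width}
Let $O_1,\dots,O_n$ be symmetric operators on $\R^N$ and let $\sigma>0$. The convex set
\[ \cC=\Big\{(\tr(QO_i))_{i\le n}: Q\succeq0,\ \tr Q\le1,\ \textstyle\sum_i\tr(QO_i^2)\le\sigma^2\Big\} \]
has width at most $\sigma\sqrt{2\log(1+N)}$. It contains $(\ip\Omega{O_i\Omega})_{i\le n}$ for every unit vector $\Omega$ with $\sum_i|O_i\Omega|^2\le\sigma^2$.
\end{lemma}
\begin{proof}
For $\theta>0$, let $Y=\sum_i(\theta g_iO_i-\theta^2O_i^2/2)$. The exponential of each summand has mean $I$, so $\E\tr e^Y\le N$ by Theorem~\ref{thm:tropp}. For every feasible $Q$,
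\[ \theta\sum_ig_i\tr(QO_i)\le\tr(QY)+\theta^2\sigma^2/2\le\log(1+\tr e^Y)+\theta^2\sigma^2/2. \]
Apply Jensen's inequality and optimize over $\theta$. For the second claim, take $Q=\Omega\Omega^T$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $\cC$ be compact and convex with $w(\cC)\le \bar w$, where $\bar w>0$. Let $\delta>0$ and $\lambda=2\bar w/\delta^2$, and let $\hat z$ be the point of $\cC$ nearest to $g/\lambda$. Then for every $z\in\cC$,
\[ \Pr[|\hat z-z|\le\delta]\ge\tfrac14\exp(-\lambda^2|z|^2). \]
\end{lemma}
\begin{proof}
Let $z'$ be the point of $\cC$ nearest to $z+g/\lambda$. Convexity gives $\ip{z+g/\lambda-z'}{z-z'}\le0$, that is, $|z'-z|^2\le\ip g{z'-z}/\lambda$. Hence $\E|z'-z|^2\le\delta^2/2$, and $|z'-z|\le\delta$ with probability at least $1/2$. The density of $g+\lambda z$ with respect to the law of $g$ has second moment $\exp(\lambda^2|z|^2)$, so the claim follows from Cauchy--Schwarz.
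\end{proof}

\section{Proof of the main structural result}
In this section $J$ is $(\beta,d)$-spread, $X\sim P$, and
\[ U=\nabla J(X),\qquad m=\tanh U,\qquad \xi=X-m,\qquad W=U+g. \]
Thus $U_i$ is a function of the other spins $X_{\sim i}$, and $m_i=\E[X_i\mid X_{\sim i}]$. We first show that $X$ may be replaced by $m$ in both $J$ and $\nabla J$.

\begin{lemma}\label{lem:replace}
We have $|\E J(X)-\E J(m)|\le\frac12\|A\|_F^2$ and $\E|U-\nabla J(m)|^2\le Cn/d$.
\end{lemma}
\begin{proof}
For a function $f$ on the cube, let $\delta_jf$ be half the difference between its values at $x_j=1$ and $x_j=-1$. Conditioning on $X_{\sim j}$ gives
\begin{equation}\label{eq:stein}
|\E[\xi_jf]|=|\E[(1-m_j^2)\,\delta_jf]|\le\E|\delta_jf|.
\end{equation}
For every set $S$ we have the telescoping identity
\[ X^S-m^S=\sum_{j\in S}\xi_j\pi_{S,j},\qquad \pi_{S,j}=\prod_{k\in S,\,k<j}X_k\prod_{k\in S,\,k>j}m_k. \]
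Here $|\pi_{S,j}|\le1$. Since $|\delta_jm_k|\le A_{jk}$, we also have $|\delta_j\pi_{S,j}|\le\sum_{k\in S,\,k>j}A_{jk}$. By \eqref{eq:stein},
\[ |\E J(X)-\E J(m)|\le\sum_S|J_S|\sum_{j<k\in S}A_{jk}=\tfrac12\|A\|_F^2. \]

For the second claim, let $D=U-\nabla J(m)$, so that
\[ D_i=\sum_{S\ni i}J_S\sum_{j\in S\setminus i}\xi_j\pi_{S\setminus i,j}. \]
The total weight of the terms in this sum is $\sum_jA_{ij}\le\beta$, and so $|D_i|\le2\beta$. Moreover $|\delta_jD_i|\le A_{ij}+(A^2)_{ij}\le C/d$. Therefore $|\delta_j(\pi_{S\setminus i,j}D_i)|\le C/d$. Multiplying the last display by $D_i$ and applying \eqref{eq:stein} to each term gives $\E D_i^2\le C/d$.
\end{proof}

\begin{lemma}\label{lem:info}
We have $\F-\F^*\le3I(X;W)+\|A\|_F^2$.
\end{lemma}
\begin{proof}
Let $V=\E[U\mid W]$ and $\chi(u)=\log(2\cosh u)$. We bound the entropy of $X$ given $W$ by its cross entropy against the product distribution with means $\tanh V$. Since $\chi'(U_i)=m_i$ and $\chi''\le1$,
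\begin{align*}
H(X\mid W)&\le\sum_i\E[\chi(V_i)-V_iX_i]\\
&\le\sum_i\E[\chi(U_i)-U_iX_i]+\sum_i\E[(U_i-V_i)\xi_i]+\tfrac12\E|U-V|^2.
\end{align*}
The first sum equals $\sum_i\E H((1+m_i)/2)$. In the second, $U_i-V_i$ is a function of $(X_{\sim i},W)$. Hence, by Pinsker's inequality,
\begin{align*}
\E[(U_i-V_i)\xi_i]&\le\tfrac12\E(U_i-V_i)^2+\tfrac12\E\big(\E[X_i\mid X_{\sim i},W]-m_i\big)^2\\
&\le\tfrac12\E(U_i-V_i)^2+I(X_i;W\mid X_{\sim i}).
\end{align*}
Given $X_{\sim i}$, the vector $U$ is a constant plus $X_i\,\delta_iU$. So Theorem~\ref{thm:channel} gives $I(X_i;W\mid X_{\sim i})\le\frac12\sum_jA_{ij}^2$. The same theorem gives $\E|U-V|^2\le2I(X;W)$. Altogether,
\[ H(X)\le\sum_i\E H\Big(\frac{1+m_i}2\Big)+3I(X;W)+\tfrac12\|A\|_F^2. \]
Now add $\E J(X)$ to both sides, and use Lemma~\ref{lem:replace} and $\F(m)\le\F^*$.
\end{proof}

The next proposition is the core of the argument. It is proved in Section~\ref{sec:gradient}.

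\begin{proposition}\label{prop:step}
Let $y_0\in[-1,1]^n$ and $0<\rho\le\sqrt n$, and put $\Delta_\rho=n/d+\rho\Delta/\sqrt n$. There is a compact convex set $\cC$ with $w(\cC)\le C\rho\sqrt{\Delta_\rho}$ such that $\nabla J(y)-\nabla J(y_0)$ is within distance $\rho/16$ of $\cC$ for every $y\in[-1,1]^n$ with $|y-y_0|\le\rho$.
\end{proposition}

Iterating it gives a random search that can find any approximate solution of the mean-field equations.

\begin{lemma}\label{lem:search}
Let $\rho_t=2^{-t}\sqrt n$. There are random points $y_0,y_1,\ldots\in[-1,1]^n$, each taking finitely many values, with the following property. If $y\in[-1,1]^n$, and either $t=0$ or $|y-\Phi(y)|\le\rho_t/2$, then
\[ \Pr[|y_t-y|\le\rho_t]\ge\exp(-C\Delta-Ctn/d). \]
\end{lemma}
\begin{proof}
Start from $y_0=0$. Given $y_s$, take $\cC$ from Proposition~\ref{prop:step} with center $y_s$ and radius $\rho_s$. Draw $\hat z$ as in Lemma~\ref{lem:proj}, with $\delta=\rho_s/16$ and $\bar w=C\rho_s\sqrt{\Delta_{\rho_s}}$. Let $y_{s+1}$ be a point of a fixed finite grid in the cube that is within $\rho_s/8$ of $\tanh(\nabla J(y_s)+\hat z)$.

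Suppose that $s<t$ and $|y_s-y|\le\rho_s$. Choose $z\in\cC$ within $\rho_s/16$ of $\nabla J(y)-\nabla J(y_s)$. By \eqref{eq:hess}, $|z|\le2\beta\rho_s$. So $|\hat z-z|\le\rho_s/16$ with conditional probability at least $\exp(-C\Delta_{\rho_s})$. In that event $|y_{s+1}-\Phi(y)|\le\rho_s/4$, and therefore $|y_{s+1}-y|\le\rho_s/4+\rho_t/2\le\rho_{s+1}$. The lemma follows because $\sum_{s<t}\Delta_{\rho_s}\le tn/d+2\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t_*=\lceil\log_4d\rceil$, so that $\rho_{t_*}^2\le n/d$. Let $\mu$ be the average of the laws of $y_0,\dots,y_{t_*}$. For $y\in[-1,1]^n$, let $\mathcal B(y)$ be the closed ball around $y$ of radius
\[ \max\{4|y-\Phi(y)|,\ \sqrt{n/d}\}. \]
Applying Lemma~\ref{lem:search} with the largest permitted $t\le t_*$ shows that $\mu(\mathcal B(y))\ge e^{-C\Delta}$.

Given $X$, draw $Y$ from $\mu$ conditioned on $\mathcal B(m)$, independently of $g$. The conditional law of $Y$ has divergence at most $C\Delta$ from $\mu$, so $I(X;Y)\le C\Delta$. Since $|m-\Phi(m)|\le|U-\nabla J(m)|$, we have
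\[ |U-\nabla J(Y)|\le|U-\nabla J(m)|+\beta|m-Y|\le(1+4\beta)|U-\nabla J(m)|+\beta\sqrt{n/d}. \]
By Theorem~\ref{thm:channel}, applied conditionally on $Y$, and Lemma~\ref{lem:replace},
\[ I(X;W)\le I(X;Y)+I(X;W\mid Y)\le C\Delta+\tfrac12\E|U-\nabla J(Y)|^2\le C\Delta. \]
Lemma~\ref{lem:info} and \eqref{eq:hess} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frob}]
Let $\beta\ge1$ bound the row sums, and fix $d$. Delete every monomial that contains a pair with $A_{ij}>\beta/d$. The deleted monomials have total weight at most $d\|A\|_F^2/2$, and the remaining model is $(\beta,d)$-spread. Hence $\F-\F^*\le C\Delta+d\|A\|_F^2$. Divide by $n$, and let first $n$ and then $d$ tend to infinity.
\end{proof}

\section{Approximating the gradient on a ball}\label{sec:gradient}
We now prove Proposition~\ref{prop:step}. For a symmetric tensor $a$, write $a[z_1,\dots,z_j]$ for its contraction with the vectors $z_1,\dots,z_j$. Inside the brackets, $v^j$ stands for $j$ copies of $v$.

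\subsection{Taylor expansion}
Put $v=y-y_0$, so that $|v|\le\rho$ and $\|v\|_\infty\le2$. Then
\begin{equation}\label{eq:taylor}
\nabla J(y)-\nabla J(y_0)=\sum_{q=1}^{r-1}a_q[v^q],\qquad a_q=\frac1{q!}\nabla^{q+1}J(y_0).
\end{equation}

\begin{lemma}\label{lem:contract}
Let $a$ be $a_q$ or its entrywise absolute value, and let $\|z_1\|_\infty,\|z_2\|_\infty,\ldots\le1$.
\begin{enumerate}
\item[(a)] The matrix $a[z_1,\dots,z_{q-1}]$ has absolute row sums, and hence operator norm, at most $C$.
\item[(b)] For $j\le q-2$ and $u\in\R^n$, we have $\|a[u,z_1,\dots,z_j]\|_F^2\le C|u|^2/d$.
\item[(c)] For $j\le q-1$ and every basis vector $e_k$, we have $\|a[e_k,z_1,\dots,z_j]\|_F^2\le C/d$.
\end{enumerate}
\end{lemma}
\begin{proof}
An entry of $a$ vanishes if it has a repeated index. Otherwise it is bounded by the sum of $|J_S|$ over the sets $S$ that contain all its indices. So if two indices are fixed to be $i$ and $k$, the absolute values of the entries sum to at most $r^qA_{ik}\le C/d$. If one index is fixed, they sum to at most $C$. This gives (a). It also gives (c), since the entries there are at most $C/d$ in absolute value and have absolute sum at most $C$. In (b), the tuple $I$ of free indices has length at least two. By Cauchy--Schwarz,
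\[ \sum_I\Big(\sum_{k,I'}|a_{I,k,I'}||u_k|\Big)^2\le\frac Cd\sum_{I,k,I'}|a_{I,k,I'}|u_k^2\le\frac Cd|u|^2.\qedhere \]
\end{proof}

The term $q=1$ of \eqref{eq:taylor} lies in an ellipsoid of width at most $\rho\|a_1\|_F\le\beta\rho\sqrt{n/d}$. For $q\ge2$, part (b) gives $|a_q[v^q]|\le\|a_q[v^{q-1}]\|_F|v|\le C\rho^2/\sqrt d$. If $\rho^2\le cd$ for a small enough $c$, the ellipsoid alone therefore proves the proposition. From now on we assume that $\rho^2>cd$, and we treat one $q\ge2$ at a time. Write $a=a_q$, and set
\[ p=\begin{cases}d^{-1}&\text{if }q=2,\\ d^{-2/(q-1)}&\text{if }q\ge3,\end{cases}\qquad \ell=\lceil p\rho^2\rceil,\qquad \Lambda=\log(nd/\rho^2). \]
Since $p\ge1/d$, we have $\ell\le Cp\rho^2$. With $\theta=\rho/\sqrt n\le 1$ we have $\Lambda=\log d+2\log(1/\theta)$, so $\ell\Lambda^j\le C\theta pn\log^jd$ for $j=1,2$. Consequently,
\begin{equation}\label{eq:budget}
\ell\Lambda\le C\Delta_\rho\ \text{ if }q=2,\qquad \ell\Lambda^2\le C\Delta_\rho\ \text{ if }3\le q\le r-1.
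\end{equation}

\subsection{Polynomials as quadratic forms}
Let $\kappa\ge2$ be a constant, to be chosen later. Call $v$ \emph{admissible} if $|v|\le\kappa\rho$ and $\|v\|_\infty\le\kappa$. Put $\gamma=2\kappa\rho$. For admissible $v$, complete $(1/2,v/\gamma)$ to a unit vector $\psi\in\R^{n+2}$, with coordinates indexed by $0,1,\dots,n+1$. Let $\cK$ be the space of symmetric tensors in $(\R^{n+2})^{\otimes\ell}$, and let $\Psi_v=\psi^{\otimes\ell}\in\cK$. Since $n/\ell\le nd/\rho^2$,
\[ \log\dim\cK=\log\binom{n+1+\ell}\ell\le C\ell\Lambda. \]

Let $E_{jk}$ be the operator on $\cK$ that applies $e_je_k^T$ to one tensor factor, averaged over the $\ell$ factors. Let $Lz$ be obtained from $\psi^{\otimes\ell}$ by replacing one factor with $z$, again averaged over the factors. Then
\[ E_{jk}^T=E_{kj},\qquad E_{jk}\Psi_v=\psi_kLe_j,\qquad \ip{\Psi_v}{Lz}=\ip\psi z, \]
and $|Lz|^2=(1-1/\ell)\ip\psi z^2+|z|^2/\ell$. In particular, on the coordinates $1,\dots,n$,
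\begin{equation}\label{eq:L}
(\gamma L)^T(\gamma L)\preceq vv^T+Cp^{-1}I.
\end{equation}
For a symmetric tensor $b$ of order $2s\le r$ on $\R^n$, define a symmetric operator on $\cK^{\otimes s}$ by
\[ \widehat b=\gamma^{2s}\sum b_{j_1k_1\dots j_sk_s}\,E_{j_1k_1}\otimes\dots\otimes E_{j_sk_s}. \]
It is linear in $b$ and does not depend on $v$.

\begin{lemma}\label{lem:lift}
For admissible $v$ and $\Omega=\Psi_v^{\otimes s}$, we have $\ip\Omega{\widehat b\,\Omega}=b[v^{2s}]$ and
\[ |\widehat b\,\Omega|^2\le b[v^{2s}]^2+C\sum_{t=1}^sp^{-t}\|b[v^{2s-t}]\|_F^2. \]
\end{lemma}
\begin{proof}
We have $\widehat b\,\Omega=(\gamma L)^{\otimes s}(b[v^s])$, which gives the first claim. For the second, take the $s$-th tensor power of \eqref{eq:L} and expand it.
\end{proof}

\subsection{A spectral filter}
Let $\Pi=(\Pi_{ij})_{i,j\le n}$ be a family of symmetric operators on a Euclidean space $\cK'$, with $\Pi_{ij}=\Pi_{ji}$. We say that a unit vector $\Omega$ \emph{represents the matrix $M$ with bound $B$} if
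\[ M_{ij}=\ip\Omega{\Pi_{ij}\Omega}\quad\text{and}\quad\sum_i\Big|\sum_ju_j\Pi_{ij}\Omega\Big|^2\le B^2|u|^2\ \text{ for all }u\in\R^n. \]
This allows $\sum_{ij}|\Pi_{ij}\Omega|^2$ to be of order $n$. The next lemma reduces that sum almost to the order of $\|M\|_F^2$.

\begin{lemma}\label{lem:filter}
For $B\ge1$, $\eps\in(0,1)$ and an integer $K\ge1$, there are symmetric operators $R_{ij}$ on $\cK'^{\otimes K}$ with the following property. If $\Omega$ represents $M$ with bound $B$, and $\Theta=\Omega^{\otimes K}$, then
\begin{enumerate}
\item[(a)] the matrix $M'=(\ip\Theta{R_{ij}\Theta})_{ij}$ satisfies $\|M'-M\|\le\eps$;
\item[(b)] $\sum_i|\sum_ju_jR_{ij}\Theta|^2\le C|u|^2$ for all $u\in\R^n$;
\item[(c)] $\sum_{ij}|R_{ij}\Theta|^2\le C(\|M\|_F^2+ne^{-cK})$.
\end{enumerate}
Here $C$ and $c$ depend only on $B$ and $\eps$.
\end{lemma}
\begin{proof}
By rescaling we may assume that $B=1$. Fix a compactly supported, piecewise polynomial $C^2$ function $\phi$ that vanishes on $[-\eps/2,\eps/2]$ and satisfies $|\phi(\lambda)-\lambda|\le\eps$ on $[-1,1]$. By Fourier inversion, $\phi(\lambda)=\int f(t)e^{\mathrm it\lambda}dt$, where $\int(1+|t|)|f(t)|\,dt\le C$ by Cauchy--Schwarz and Plancherel.

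Let $\Pi^{(k)}$ be the $n\times n$ block matrix whose $(i,j)$ block applies $\Pi_{ij}$ to the $k$-th factor of $\cK'^{\otimes K}$. Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs, with average $\bar\sigma$. We define $R_{ij}$ to be the $(i,j)$ block of
\[ \E_\sigma\big[\phi(\bar\sigma)(I+\sigma_1\Pi^{(1)})\cdots(I+\sigma_K\Pi^{(K)})\big]. \]
Each block is a linear combination of tensor products of symmetric operators, and so is symmetric.

Extend $\omega_0=\Omega$ to an orthonormal basis $(\omega_\alpha)$ of $\cK'$, and let $M_\alpha=(\ip{\omega_\alpha}{\Pi_{ij}\Omega})_{ij}$. These matrices are symmetric, $M_0=M$, and the hypothesis says that $\sum_\alpha M_\alpha^2\preceq I$. For a word $\vec\alpha=(\alpha_1,\dots,\alpha_K)$, the coefficient of $\omega_{\alpha_1}\otimes\dots\otimes\omega_{\alpha_K}$ in $R_{ij}\Theta$ is the $(i,j)$ entry of
\[ R_{\vec\alpha}=\E_\sigma\Big[\phi(\bar\sigma)\prod_{k=1}^K(\mathbf 1_{\alpha_k=0}I+\sigma_kM_{\alpha_k})\Big]. \]

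(a) The zero word gives $M'=\phi_K(M)$, where $\phi_K(\lambda)=\E_\sigma[\phi(\bar\sigma)\prod_k(1+\sigma_k\lambda)]$. For $|\lambda|\le1$, this is the mean of $\phi(\bar\sigma)$ under independent signs of mean $\lambda$. Hence $|\phi_K(\lambda)-\lambda|\le\eps$ on the spectrum of $M$.

(b) Substituting the Fourier representation of $\phi$ gives
\[ R_{\vec\alpha}=\int f(t)\,N_{\alpha_1}\cdots N_{\alpha_K}\,dt,\qquad N_\alpha=\cos(t/K)\mathbf 1_{\alpha=0}I+\mathrm i\sin(t/K)M_\alpha. \]
For every $t$,
\begin{equation}\label{eq:kraus}
\sum_\alpha N_\alpha^*N_\alpha=\sum_\alpha N_\alpha N_\alpha^*=\cos^2(t/K)I+\sin^2(t/K)\sum_\alpha M_\alpha^2\preceq I.
\end{equation}
Thus $\sum_{\vec\alpha}|N_{\alpha_1}\cdots N_{\alpha_K}u|^2\le|u|^2$. Minkowski's inequality gives $\sum_{\vec\alpha}|R_{\vec\alpha}u|^2\le C|u|^2$, which is (b).

(c) Define $\widetilde R_{\vec\alpha}$ and $\widetilde N_\alpha$ by the same formulas, with $M_0$ replaced by $0$. The $\widetilde N_\alpha$ satisfy the bounds in \eqref{eq:kraus} too, and $N_\alpha-\widetilde N_\alpha=\mathbf 1_{\alpha=0}\,\mathrm i\sin(t/K)M$. By \eqref{eq:kraus}, every matrix $Y$ satisfies $\sum_\alpha\|N_\alpha Y\|_F^2\le\|Y\|_F^2$ and $\sum_\alpha\|Y\widetilde N_\alpha\|_F^2\le\|Y\|_F^2$. Exchanging one factor at a time, we get
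\[ \Big(\sum_{\vec\alpha}\|N_{\alpha_1}\cdots N_{\alpha_K}-\widetilde N_{\alpha_1}\cdots\widetilde N_{\alpha_K}\|_F^2\Big)^{1/2}\le K|\sin(t/K)|\,\|M\|_F\le|t|\,\|M\|_F. \]
Integrating in $t$ gives $\sum_{\vec\alpha}\|R_{\vec\alpha}-\widetilde R_{\vec\alpha}\|_F^2\le C\|M\|_F^2$.

It remains to bound $\widetilde R$. If $S$ is the set of nonzero positions of $\vec\alpha$, then $\widetilde R_{\vec\alpha}=\E[\phi(\bar\sigma)\sigma^S]\prod_{k\in S}M_{\alpha_k}$. For fixed $S$, the squared Frobenius norms of these products sum to at most $\|I\|_F^2=n$. By Parseval's identity and Hoeffding's inequality,
\[ \sum_{\vec\alpha}\|\widetilde R_{\vec\alpha}\|_F^2\le n\,\E\phi(\bar\sigma)^2\le4n\Pr[|\bar\sigma|>\eps/2]\le8ne^{-\eps^2K/8}. \]
Since the left side of (c) equals $\sum_{\vec\alpha}\|R_{\vec\alpha}\|_F^2$, this completes the proof.
\end{proof}

The bound in (c) is what allows us to multiply the matrix by a vector.

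\begin{lemma}\label{lem:product}
Let $\Pi$ be as above, with $\cK'$ a tensor product of at most $r$ copies of $\cK$. Let $B\ge1$ and $\eps\in(0,1)$ be constants. There is a compact convex set of width at most $C\rho\sqrt{\ell\Lambda^2}$ that is within $\eps\rho$ of $Mv$ whenever $v$ is admissible, $M$ is represented with bound $B$, and $\|M\|_F^2\le B^2\rho^2/d$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:filter} with accuracy $\eps/\kappa$, choosing $K\le C\Lambda$ so that $ne^{-cK}\le\rho^2/d$. On $\cK'^{\otimes K}\otimes\cK$, define the symmetric operators
\[ O_i=\gamma\sum_jR_{ij}\otimes(E_{j0}+E_{0j}). \]
Since $\psi_0=1/2$,
\[ O_i(\Theta\otimes\Psi_v)=\frac12\sum_jR_{ij}\Theta\otimes\gamma Le_j+\sum_jv_jR_{ij}\Theta\otimes Le_0. \]
The inner product of this vector with $\Theta\otimes\Psi_v$ is $(M'v)_i$, and $|M'v-Mv|\le\eps\rho$. By \eqref{eq:L}, the bound $|Le_0|\le1$, and parts (b) and (c) of Lemma~\ref{lem:filter},
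\[ \sum_i|O_i(\Theta\otimes\Psi_v)|^2\le C\sum_i\Big|\sum_jv_jR_{ij}\Theta\Big|^2+\frac Cp\sum_{ij}|R_{ij}\Theta|^2\le C\rho^2+\frac{C\rho^2}{pd}\le C\rho^2. \]
The logarithm of the dimension is at most $C\ell\Lambda^2$, so Lemma~\ref{lem:width} gives the required set.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}
Let $\eps=1/(16r)$. By taking a Minkowski sum, it suffices to find, for each $q\ge2$, a compact convex set of width at most $C\rho\sqrt{\Delta_\rho}$ that is within $\eps\rho$ of $a[v^q]$ whenever $|v|\le\rho$ and $\|v\|_\infty\le2$. In each of the three cases below, the width bound follows from \eqref{eq:budget}.

\paragraph{Case 1: $q=2$.} Let $O_i=\widehat{a[e_i]}$. By Lemmas~\ref{lem:lift} and~\ref{lem:contract}, we have $\ip{\Psi_v}{O_i\Psi_v}=a[v^2]_i$ and
\[ \sum_i|O_i\Psi_v|^2\le|a[v^2]|^2+Cd\,\|a[v]\|_F^2\le C\rho^2. \]
Lemma~\ref{lem:width} gives a convex set of width at most $C\rho\sqrt{\ell\Lambda}$ that contains $a[v^2]$.

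\paragraph{Case 2: $q=2s+1\ge3$.} Here $p^{-s}=d$. Let $\Pi_{ij}=\widehat{a[e_i,e_j]}$, $\Omega=\Psi_v^{\otimes s}$ and $M=a[v^{2s}]$. By the same two lemmas,
\[ \sum_i\Big|\sum_ju_j\Pi_{ij}\Omega\Big|^2\le|Mu|^2+Cd\sum_{t=1}^s\|a[u,v^{2s-t}]\|_F^2\le C|u|^2. \]
So $\Omega$ represents $M$ with a constant bound. Also $\|M\|_F^2\le C\rho^2/d$ by Lemma~\ref{lem:contract}(b). Now apply Lemma~\ref{lem:product} to $a[v^q]=Mv$.

\paragraph{Case 3: $q=2s\ge4$.} Here $p^{-(2s-1)}=d^2$, so that $p^{-1}\le d\le p^{-s}\le d^2$. The matrix $T=a[v^{q-1}]$ has odd degree in $v$, and we first pass to its square. There is a fixed polynomial $\varphi$ with $|\lambda-\lambda^2\varphi(\lambda)|\le\eps/2$ on an interval containing the spectrum of every such $T$: take a good enough uniform approximation of $\lambda/(\lambda^2+\eps^2/4)$. With $v'=\varphi(T)v$, we get
\[ |a[v^q]-T^2v'|\le\eps\rho/2. \]
By Lemma~\ref{lem:contract}(a), we can fix $\kappa$ so that the vectors $x_j=v+jv'$, $0\le j\le q$, are all admissible. The polynomial $\lambda\mapsto a[(v+\lambda v')^q]$ has linear coefficient $qTv'$. By interpolation, $Tv'$ is a fixed linear combination of the vectors $a[x_j^q]$. Hence $T^2v'$ is a fixed linear combination of $q+1$ vectors of the form
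\[ Tz=Mv,\qquad\text{where } z=a[x^q],\quad M=a[v^{q-2},z],\quad x\text{ is admissible}. \]
We have $\|z\|_\infty\le C$, so $\|M\|\le C$ and $\|M\|_F^2\le C\rho^2/d$. It remains to represent $M$ with a constant bound. Lemma~\ref{lem:product}, with a small enough constant accuracy, and one more Minkowski sum then finish the proof.

Let
\[ \Pi_{ij}=\sum_k\widehat{a[e_i,e_j,e_k]}\otimes\widehat{a[e_k]},\qquad \Omega=\Psi_v^{\otimes(s-1)}\otimes\Psi_x^{\otimes s}, \]
so that $\ip\Omega{\Pi_{ij}\Omega}=M_{ij}$. Put $\zeta_k=\widehat{a[e_k]}\,\Psi_x^{\otimes s}$. Lemmas~\ref{lem:lift} and~\ref{lem:contract}(c) give
\begin{equation}\label{eq:zeta1}
|\zeta_k|^2\le C+Cp^{-s}/d\le Cp^{-s}/d.
\end{equation}
For $h\in\R^n$, apply Lemma~\ref{lem:lift} to $a[h]$, using Lemma~\ref{lem:contract}(a) for $t=1$ and Lemma~\ref{lem:contract}(b) for $t\ge2$. This gives
\begin{equation}\label{eq:zeta2}
\Big|\sum_kh_k\zeta_k\Big|^2\le\ip hz^2+C(p^{-1}+p^{-s}/d)|h|^2\le\ip hz^2+Cd\,|h|^2.
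\end{equation}
Now expand the $\zeta_k$ in an orthonormal basis, and apply Lemma~\ref{lem:lift} to each coordinate. We obtain
\[ \sum_i\Big|\sum_ju_j\Pi_{ij}\Omega\Big|^2\le C\sum_{t=0}^{s-1}p^{-t}\Big\|\sum_ka[u,e_k,v^{q-2-t}]\otimes\zeta_k\Big\|_F^2. \]
For $t=0$, let $N=a[u,v^{q-2}]$ and apply \eqref{eq:zeta2} to each row of $N$. Since $Nz=Mu$, this term is at most $|Mu|^2+Cd\|N\|_F^2\le C|u|^2$. For $t\ge1$, use the triangle inequality in each entry. Then apply Lemma~\ref{lem:contract}(b) to the entrywise absolute value of $a$, with $(|\zeta_k|)_k$ as one of the contracted vectors. By \eqref{eq:zeta1}, this term is at most
\[ Cp^{-t}\cdot\frac{p^{-s}}d\cdot\frac{|u|^2}d\le C\,\frac{p^{-(2s-1)}}{d^2}\,|u|^2=C|u|^2. \]
Thus $\Omega$ represents $M$ with a constant bound. \qed

\section{A matching lower bound for orders three and four}
The \emph{code} of a Steiner system on $n$ points is the group $\cG$ of vectors $\sigma\in\{\pm1\}^n$ such that $\sigma^S=1$ for every edge $S$.

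\begin{proposition}\label{prop:code}
Consider an $r$-uniform Steiner system on $n\ge r$ points, with degree $k=(n-1)/(r-1)$ and code $\cG$. Let $\lambda=2r^2$. The model $J(x)=\frac\lambda k\sum_Sx^S$, with the sum over all edges, is $(2r^3,n)$-spread and satisfies
\[ \F-\F^*\ge\tfrac12\log|\cG|-\log2. \]
\end{proposition}
\begin{proof}
The first claim holds because $A_{ij}=\lambda/k\le\lambda r/n$. Let $y$ maximize $\F(y)$. Taking absolute values, we may assume that $y\ge0$. Then $y^S\le\frac1r\sum_{i\in S}y_i$, and comparison with the all-ones vector gives
\[ \frac{\lambda n}r\le\F^*\le\frac\lambda r\sum_iy_i+n\log2. \]
Let $Y$ be drawn from the product distribution with mean $y$. The expected number of its negative coordinates is at most $rn/(2\lambda)=n/(4r)$. So with probability at least $1/2$ there are fewer than $n/(2r)$ of them.

If a codeword is negative at $i$, then it is negative at another point of each edge through $i$. Hence distinct codewords differ in at least $k+1\ge n/r$ places. Let $\sigma$ be uniform in $\cG$ and independent of $Y$, and let $X'$ be their coordinatewise product. Decoding $X'$ to the nearest codeword recovers $\sigma$ with probability at least $1/2$. By Fano's inequality, $I(\sigma;X')\ge\frac12\log|\cG|-\log2$. Finally, $J(X')=J(Y)$ and $H(X'\mid\sigma)=H(Y)$, so
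\[ \F\ge\E J(X')+H(X')=\F^*+I(\sigma;X').\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two classical designs; the second is also discussed in \cite{KM2}. For $r=3$, take the $n_0=2^s-1$ nonzero vectors of $\mathbb F_2^s$, with edges $\{u,v,u+v\}$. The code contains the $2^s$ characters.

For $r=4$, take the $n_0=4^s$ points of $\mathbb F_4^s$, with the affine lines as edges. Let $Q(u)=\sum_{i<j}c_{ij}u_iu_j$ with $c_{ij}\in\mathbb F_4$. Since $\sum_{t\in\mathbb F_4}t^j=0$ for $j=0,1,2$, the values of $Q$ sum to zero on every line. Hence $(-1)^{\mathrm{Tr}\,Q(u)}$ is a codeword, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Its values at $u=te_i+e_j$ determine $c_{ij}$, so $|\cG|\ge4^{\binom s2}$.

In either case, choose $s$ with $d/4\le n_0\le d$. The model of Proposition~\ref{prop:code} on $n_0$ points has error $\Omega(\log^{r-2}d)$ when $d$ is large. Take $\lfloor n/n_0\rfloor\ge n/(2d)$ disjoint copies of it, and leave the remaining spins isolated. The result is $(8r^3,d)$-spread. Both $\F$ and $\F^*$ are additive over disjoint unions, and the theorem follows.
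\end{proof}

\section{Algorithms for the variational problem and for sampling}
\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $y^*$ be a maximizer of $\F(y)$, and let $t=\lceil\log_4(\beta^3/\eps)\rceil$. Since $y^*=\Phi(y^*)$, the search of Lemma~\ref{lem:search} achieves $|y_t-y^*|\le\rho_t$ with probability at least $e^{-C\Delta}\eps^{Cn/d}$. Suppose that it does, and put $u^*=\nabla J(y^*)$, $u=\nabla J(y_t)$ and $y=\tanh u$. Let $\nu$ and $\nu^*$ be the product distributions with means $y$ and $y^*$. Then
\begin{align*}
\F^*-\F(y)&=\KL(\nu\|\nu^*)-\big(J(y)-J(y^*)-\ip{u^*}{y-y^*}\big)\\
&\le\tfrac12|u-u^*|^2+\tfrac\beta2|y-y^*|^2\le\beta^3\rho_t^2\le\eps n.
\end{align*}
We repeat the search $e^{C\Delta}\eps^{-Cn/d}\log(1/\delta)$ times, and return the best $y$ found.

It remains to implement one step of the search. The set $\cC$ is a Minkowski sum of an ellipsoid and a bounded number of multiples of sets from Lemma~\ref{lem:width}. The operators defining these sets act on spaces of dimension at most $e^{C\Delta}$. Their explicit formulas can be evaluated in time polynomial in this dimension and in $n$. Finding the nearest point of $\cC$ is a convex quadratic program. The constraints on each matrix $Q$ define a bounded set that contains a small multiple of the identity in its interior. So the ellipsoid method \cite{GLS} finds the nearest point to within $\rho_s/16$ in time $e^{C\Delta}\,\mathrm{poly}(t)$. This error and the rounding to a grid fit within the tolerance $\rho_s/8$ allowed in Lemma~\ref{lem:search}.
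\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
We use the method of Sinclair and Jerrum \cite{SJ} for turning rough estimates into samples. For an assignment $\tau$ to an initial segment of the spins, let $Z_\tau$ be the sum of $e^{J(x)}$ over its extensions. Substituting $\tau$ into $J$ does not increase any entry of the shadow. If we keep the assigned spins as isolated dummy variables, the model remains $(\beta,d)$-spread on $n$ spins. So Theorem~\ref{thm:main}, and Theorem~\ref{thm:opt} with accuracy $1/d$, give estimates with
\[ \hat Z_\tau\le Z_\tau\le B\hat Z_\tau,\qquad B=e^{C\Delta}. \]
For complete assignments we take $\hat Z_x=e^{J(x)}$. Each estimate is computed when first needed, with failure probability at most $\eps2^{-n-2}$, and is then stored. We may thus regard all the estimates as fixed in advance and correct, except with probability $\eps/2$.

Run the lazy random walk on the binary tree of these assignments, where the edge from $\tau$ to its parent has weight $\hat Z_\tau$. The subtree at a non-root vertex $\tau$ has total weighted degree at most $2nZ_\tau\le2nB\hat Z_\tau$. Hence the conductance is $\Omega(1/(nB))$. The stationary distribution gives mass at least $1/(2nB)$ to the root and at least $1/(2n)$ to the leaves, and on the leaves it is proportional to $P$. By the conductance bound of \cite{SJ}, the walk from the root is within $\eta$ of stationarity after $O(n^2B^2\log(nB/\eta))$ steps. Take $\eta$ to be a small multiple of $\eps/n$, make $O(n\log(1/\eps))$ independent runs, and output the first endpoint that is a leaf. This gives the required sample.

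The same sampler applies after any set of spins is fixed. The standard reduction from counting to sampling \cite{JVV} then gives the estimate of $Z$.
\end{proof}

\end{document}
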